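\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Est}{\mathcal{C}}
\newcommand{\Mc}{\mathcal{M}_c}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Dichotomy for State Estimation in Petri Nets with Distinct Labels and Ordinary Acyclic Unobservable Subnets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weak detectability, opacity and language inclusion are undecidable for unbounded labeled Petri nets. We determine which shapes of the unobservable subnet are responsible, for nets whose observable transitions have distinct labels and whose unobservable subnet is acyclic, has unit arc weights and has no source transitions. The obstruction is a \emph{knot}, a kind of undirected cycle through a fork or a join that can be found in polynomial time. Without knots, the markings consistent with an observation are described by a fixed integer linear system whose constant terms obey a min-plus recursion. Opacity and language inclusion from a known initial marking are then decidable. So is the existence of an observation that identifies a crucial marking, even when observation starts at an unknown reachable marking. Secret and crucial sets may be any Presburger sets. Conversely, one knot makes all three problems undecidable in every class closed under taking subnets and under subdividing and smoothing arcs. If the class is also closed under disjoint union, weak detectability is decidable exactly when it contains neither knots nor joins.
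\end{abstract}

\section{Introduction}
When some transitions of a Petri net cannot be observed, an observation leaves a set of possible current markings. Detectability \cite{shu} asks whether this set shrinks to one marking, and opacity asks whether it can fall inside a secret. A long-standing aim in the study of discrete event systems is to describe the set algebraically and to answer such questions without listing its elements.

Giua, Seatzu and Corona \cite{gsc} described the set by a linear system of fixed structure when labels are distinct and the unobservable subnet is acyclic and backward conflict free. A similar description exists for contact-free transitions that share labels \cite{gcs}. For general acyclic subnets one uses a linear system for each \emph{basis marking} \cite{cgs}, and the number of these can grow with the observation. For bounded nets, opacity \cite{tong} and the four C-detectability properties of Lan, Tong, Guo and Seatzu \cite{lan} are verified by determinizing the graph of basis markings. The general bound for this step is exponential in the size of that graph.

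For unbounded nets, language inclusion \cite{hack}, opacity \cite{tongdec} and weak detectability \cite{my} are undecidable. Inclusion becomes decidable when each word has boundedly many runs \cite{ch}, but this already fails when two unobservable transitions feed one place. If labels can be shared, the problems are undecidable even without unobservable transitions \cite{hack,my}. We therefore keep labels distinct, as in \cite{gsc}, and ask which unobservable subnets permit exact verification.

We answer this question for acyclic unobservable subnets with unit arc weights and no source transitions. The observable arcs are unrestricted and the net may be unbounded. Under these assumptions the contributions are as follows.
\begin{itemize}
\item We define \emph{knots} and construct, for every knot-free net, an exact observer with a fixed number of integer registers (Theorem~\ref{th:observer}). Knot-free subnets include the backward conflict free ones, the forward conflict free ones and all state machines.
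\item For knot-free nets and a known initial marking, it is decidable whether the estimate of some observation has a given first-order property over $(\Nat,+,\le)$. Opacity and language inclusion are decidable as well. Identification of a crucial marking is decidable also under the unknown start of \cite{lan} (Theorem~\ref{th:fo}, Corollary~\ref{co:dec}).
\item In a class closed under subnets, subdivision and smoothing, a single knot makes these three problems undecidable. If the class is also closed under disjoint union, weak detectability is decidable iff knots and joins are both absent (Theorem~\ref{th:main}).
\item For a fixed knot-free structure and a bounded deadlock-free system, all four C-detectability properties with linear crucial constraints can be verified in time polynomial in the token bound (Corollary~\ref{co:bounded}).
\end{itemize}

Several ideas in the proofs come from elsewhere. Least and greatest unobservable sequences in conflict-free subnets appear in \cite{gsc,db}. Our way of mixing the two is the renaming of Horn clauses \cite{lewis}, with the ordering argument of \cite{apt}. State machines are handled by flow duality \cite{gale}. Exposing a false zero test through a second behavior of the net is Jan\v{c}ar's technique \cite{jancar}.

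Section~\ref{sec:pre} gives the background, and Section~\ref{sec:knots} defines the problems and knots. Section~\ref{sec:ver} treats knot-free nets. Section~\ref{sec:und} proves undecidability and the dichotomy. Section~\ref{sec:con} concludes.

\section{Preliminaries and Background}\label{sec:pre}
\subsection{Petri Nets}
Let $N=(P,T,Pre,Post)$ be a Petri net with $m$ places and incidence matrix $C=Post-Pre$. We write $M[\sigma\rangle M'$ if firing $\sigma\in T^*$ leads from $M$ to $M'$, and $R(N,M_0)$ for the reachability set. A \emph{labeled Petri net} (LPN) is $G=(N,M_0,E,\ell)$ with $\ell:T\to E\cup\{\eps\}$. Its language $\mathcal L(G)$ consists of the words $\ell(\sigma)$ with $\sigma$ enabled at $M_0$.

The transitions labeled $\eps$ form the set $T_u$. With their arcs and adjacent places they form the \emph{unobservable subnet}, and $C_u$ denotes the columns of $C$ indexed by $T_u$. Within this subnet, a \emph{fork} (\emph{join}) is a transition with at least two output (input) places. A \emph{choice} (\emph{merge}) is a place with at least two output (input) transitions.

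For $w\in E^*$ let
\[
\Delta(w)=\{(M',M)\mid M'[\sigma\rangle M\text{ for some }\sigma\text{ with }\ell(\sigma)=w\}.
\]
The \emph{estimate} $\Est(w)$ is the image of a set $I$ of starting markings under $\Delta(w)$. We speak of a \emph{known start} if $I=\{M_0\}$, as in \cite{my}, and of an \emph{unknown start} if $I=R(N,M_0)$, as in \cite{lan}.

\subsection{Results Used}
A \emph{Presburger set} is one definable in first-order logic over $(\Nat,+,\le)$. Sets given by linear constraints are examples. We use the following known facts.
\begin{enumerate}
\item[F1.] If the unobservable subnet is acyclic, $M$ is a marking, $y\in\Nat^{T_u}$ and $M+C_uy\ge0$, then some sequence with firing vector $y$ is enabled at $M$ \cite{murata}.
\item[F2.] Consider a finite network with uncapacitated arcs and integer node supplies. Suppose that every node set entered by no arc has nonnegative total supply. Then there is a nonnegative integer flow whose net outflow at each node is at most its supply \cite{gale}.
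\item[F3.] It is decidable whether a Petri net can reach a given Presburger set \cite{gs,mayr}. This problem is Ackermann-complete, and is hard already for a single marking \cite{ls,co,leroux}.
\item[F4.] One can compute a finite set of vectors in $(\Nat\cup\{\omega\})^P$, the nodes of the coverability graph, with two properties \cite{km}. Every reachable marking agrees with some node on the finite entries of that node. For every node there are reachable markings that agree with its finite entries and are arbitrarily large in all the others.
\item[F5.] The markings of a net that enable an infinite firing sequence form an upward closed set whose minimal elements are computable \cite{vj}.
\item[F6.] Halting is undecidable for two-counter machines, and for machines with one register that can multiply and conditionally divide by constants \cite[Ch.~14]{minsky}.
\end{enumerate}

\section{Estimation Problems and Knots}\label{sec:knots}
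Throughout the paper, $G$ satisfies two assumptions.
\begin{enumerate}
\item[A1.] Distinct observable transitions have distinct labels. We identify $E$ with the set of observable transitions.
\item[A2.] The unobservable subnet is acyclic, it is \emph{ordinary} (its arcs have weight one), and each of its transitions has an input place.
\end{enumerate}
By A2 there is no infinite unobservable firing sequence, and every unobservable firing changes the marking.

\begin{definition}
Let $\Mc$ be a Presburger set of markings.
\begin{itemize}
\item \emph{Identification} asks whether $\Est(w)=\{M\}$ for some $w$ and some $M\in\Mc$.
\item \emph{Opacity} asks whether no $w$ has $\emptyset\ne\Est(w)\subseteq\Mc$.
\item \emph{Inclusion} asks whether $\mathcal L(G')\subseteq\mathcal L(G)$. Here $G'$ is any LPN over $E$ and need not satisfy A1 or A2.
\end{itemize}
Call $w$ \emph{good} if $\Est(w)\cap\Mc=\emptyset$ or $|\Est(w)|=1$. Following \cite{lan}, $G$ is \emph{weakly C-detectable} if, for some infinite firing sequence from a marking in $I$, all sufficiently long prefixes of its observation are good. \emph{Weak detectability} is the case $\Mc=\Nat^P$. \hfill$\diamond$
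\end{definition}

An unobservable transition is \emph{simple} if it has exactly one input place and exactly one output place. Let $T_2$ be the set of the other unobservable transitions. A \emph{block} is a connected component of the undirected graph on $P$ whose edges are the simple transitions. An arc between $p$ and $t$ is written $(p,t)$, whatever its direction.

\begin{definition}[Knot]
A \emph{passage} is a pair $(t,s)$ with $t\in T_2$ and $s=\pm1$. The \emph{passage graph} has an edge $(t,s)\to(t',s')$ if there are two distinct arcs $(p,t)$ and $(p',t')$, with $p$ and $p'$ in the same block, such that
\[
C(p,t)=s,\qquad C(p',t')=-s'.
\]
A \emph{knot} is a directed cycle of this graph, possibly a loop. A net without one is \emph{knot-free}. \hfill$\diamond$
\end{definition}

The passage $(t,+1)$ crosses $t$ from its inputs to its outputs, and $(t,-1)$ crosses it backwards. Between two passages a knot moves freely within a block, but may not leave by the arc on which it arrived. The passage graph is built in polynomial time. For $\pi=(t,s)$ write $\bar\pi=(t,-s)$. The definition gives
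\begin{equation}\label{eq:skew}
\pi\to\pi'\quad\text{iff}\quad\bar\pi'\to\bar\pi.
\end{equation}

\begin{example}\label{ex:knot}
Let $t_{ij}$ move a token from $p_i$ to $r_j$, for $i,j\in\{1,2\}$. This state machine is knot-free. So is the net made of two copies of it and one transition leading from the first copy to the second, even if that transition has further private input and output places. However, if $t_{11}$ receives one private input or output place, then $(t_{11},+1)\to(t_{11},+1)$ is a knot. \hfill$\diamond$
\end{example}

\begin{definition}[Topological class]
A \emph{subnet} is obtained by deleting nodes and arcs so that every remaining transition keeps an input place. Isolated places are ignored. \emph{Subdividing} an arc replaces it by a directed path of three arcs through a new place and a new transition. \emph{Smoothing} is the inverse operation. A class of nets satisfying A2 is \emph{topological} if it is closed under these three operations. \hfill$\diamond$
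\end{definition}

Thus a topological class restricts the branching pattern of a subnet but not the lengths of its paths. Forbidding any selection of forks, joins, choices and merges gives such a class. The knot-free nets form one too. Indeed, subdivision does not change the passage graph, and a knot of a subnet, traced along repetition-free paths inside its blocks, yields a knot of the whole net.

\section{Verifying Knot-Free Nets}\label{sec:ver}
We show that an impossible firing history of a knot-free net can always be refuted by looking at boundedly many instants. The observer keeps track of the strongest refutation of each form.

\subsection{Construction of the Observer}
Let $X(w)$ be the set of nonnegative integer vectors $x=(M',M,z)$ such that $M'[\sigma\rangle M$ for some $\sigma$ with $\ell(\sigma)=w$ in which each $t\in T_2$ occurs $z(t)$ times. Its projection to $(M',M)$ is $\Delta(w)$. It is nonempty, since $M'$ can be large.

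For $w=e_1\cdots e_n$ put $v(w)=\sum_iC(\cdot,e_i)$, $b_0=0$, and
\[
b_j=v(e_1\cdots e_{j-1})-Pre(\cdot,e_j)\quad(1\le j\le n).
\]
A nonnegative integer vector $x$ lies in $X(w)$ iff there are $y_0,\dots,y_{n+1}\in\mathbb Z^{T_u}$ with
\begin{align}
y_j\ge0,\quad y_{j'}-y_j&\ge0&&(j\le j'),\label{eq:mono}\\
M'+b_j+C_uy_j&\ge0&&(j\le n),\label{eq:mid}\\
M'+v(w)-M+C_uy_{n+1}&=0,\label{eq:end}\\
y_{n+1}(t)-z(t)&=0&&(t\in T_2).\label{eq:z}
\end{align}
For necessity, take $y_0=0$, let $y_j$ count the unobservable firings before $e_j$, and let $y_{n+1}$ count all of them. For sufficiency, use F1 to fire $y_1$, then $e_1$, then $y_2-y_1$, and so on.

An \emph{elementary inequality} is a scalar row of \eqref{eq:mono} or \eqref{eq:mid}, or a scalar row of \eqref{eq:end} or \eqref{eq:z} read as an inequality in either direction. Sums of elementary inequalities may repeat a summand.

We first eliminate the simple transitions. Let $d_j(p)$ be the left side of row $p$ of \eqref{eq:mid}, or of \eqref{eq:end} when $j=n+1$, without the terms of simple transitions. Put $d_{-1}=0$ and $y_{-1}=0$. A \emph{cut} of a block $Q$ is a map $\tau:Q\to\{-1,\dots,n+1\}$ such that $\tau(p)\ge\tau(q)$ whenever a simple transition leads from $p$ to $q$. Its \emph{cut inequality} is
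\begin{equation}\label{eq:cut}
\textstyle\sum_{p\in Q}d_{\tau(p)}(p)\ge0.
\end{equation}
This is a sum of at most $c_0=m+|T_u|$ elementary inequalities. To see this, add the rows $(p,\tau(p))$ with $\tau(p)\ge0$. A simple transition $t$ from $p$ to $q$ contributes $y_{\tau(q)}(t)-y_{\tau(p)}(t)$, which at most one row of \eqref{eq:mono} cancels.

\begin{lemma}\label{le:cut}
Fix $x$. Suppose that integers $y_j(t)$, $t\in T_2$, satisfy \eqref{eq:mono} and all cut inequalities. Then they extend to the simple transitions so that \eqref{eq:mono} and \eqref{eq:mid} hold, and \eqref{eq:end} holds with $\ge$ in place of $=$.
\end{lemma}
\begin{IEEEproof}
For a block $Q$, take nodes $(p,j)$ with $p\in Q$ and $0\le j\le n+1$, and give them the supplies $d_j(p)-d_{j-1}(p)$. Add the arcs $(p,j)\to(p,j+1)$, and an arc $(p,j)\to(q,j)$ for each simple transition from $p$ to $q$.

The node sets entered by no arc are the sets $\{(p,j)\mid j\le\tau(p)\}$ with $\tau$ a cut. Their supplies are the left sides of \eqref{eq:cut}, so F2 gives a flow. Let $y_j(t)$ be the total flow on the copies of $t$ at levels $0,\dots,j$. Summing the node conditions over $(p,0),\dots,(p,j)$ gives the required row $(p,j)$.
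\end{IEEEproof}

Next we give each $t\in T_2$ a sign $s_t$. We call $t$ \emph{eager} if $s_t=1$ and \emph{lazy} if $s_t=-1$. An arc $(p,t)$ with $t\in T_2$ is \emph{negative} if $C(p,t)=-s_t$, and \emph{positive} otherwise.

\begin{lemma}\label{le:sign}
If $G$ is knot-free, there are signs and a linear order on $T_2$ with the following properties. Each block meets at most one negative arc. If it meets a negative arc of $t'$ and a positive arc of $t$, then $t$ strictly precedes $t'$.
\end{lemma}
\begin{IEEEproof}
Let $\prec$ be a topological order of the passage graph. Choose $s_t$ so that $\pi_t=(t,s_t)$ satisfies $\pi_t\prec\bar\pi_t$, and order $T_2$ as the $\pi_t$ are ordered. Two distinct negative arcs of $t$ and $t'$ in one block would give edges $\bar\pi_t\to\pi_{t'}$ and $\bar\pi_{t'}\to\pi_t$. Then
$\pi_t\prec\bar\pi_t\prec\pi_{t'}\prec\bar\pi_{t'}\prec\pi_t$,
which is impossible. A positive arc of $t$ and a negative arc of $t'$ in one block give an edge $\pi_t\to\pi_{t'}$.
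\end{IEEEproof}

Basis markings postpone every unobservable firing as long as possible. The next proof postpones only the lazy transitions and fires the eager ones as early as possible.

\begin{proposition}\label{pr:refute}
Let $G$ be knot-free. There is a number $c$, computable from $m$ and the unobservable subnet, such that for every $w$ and every nonnegative integer vector $x\notin X(w)$, some sum of at most $c$ elementary inequalities contains no variable $y_j(t)$ and is false at $x$.
\end{proposition}
\begin{IEEEproof}
Fix $w$ and $x$. Let $F$ be the number of unobservable arcs, and put $\xi_j(t)=s_ty_j(t)$ for $t\in T_2$. Consider the cut inequalities, the inequalities $y_j(t)\ge0$ for $t\in T_2$, and both directions of \eqref{eq:z}. Each arc contributes at most one term to a cut inequality. By Lemma~\ref{le:sign}, each inequality considered therefore has one of the forms
\[
\text{(A)}\ \ \xi_i(t)\le\gamma+S,\qquad\text{(B)}\ \ 0\le\gamma+S.
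\]
Here $\gamma$ is an integer and $S$ is a sum of at most $F$ variables $\xi_j(t')$, possibly repeated. In (A), every such $t'$ strictly precedes $t$.

Define integers $\hat\xi_j(t)$ by induction along the order on $T_2$. Take the inequalities (A) with left side $\xi_i(t)$, where $i\ge j$ if $t$ is eager and $i\le j$ if $t$ is lazy. Let $\hat\xi_j(t)$ be the least value of their right sides at $\hat\xi$. This finite family is nonempty: it contains $y_{n+1}(t)\le z(t)$ in the eager case and $-y_0(t)\le0$ in the lazy case. By construction, $\hat\xi$ satisfies all inequalities (A), and $s_t\hat\xi_j(t)$ is nondecreasing in $j$.

If $t$ is the $k$th transition, then $\xi_j(t)\le\hat\xi_j(t)$ is a sum of at most $c_k=1+c_0+Fc_{k-1}$ elementary inequalities. Indeed, add the minimizing inequality (A), the row $\xi_j(t)\le\xi_i(t)$ of \eqref{eq:mono}, and the bounds already obtained for the variables in $S$. Put $c=c_{|T_2|+1}$.

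Suppose that some inequality (B) fails at $\hat\xi$. Adding to it the bounds $\xi\le\hat\xi$ for its variables gives the required sum.

Otherwise Lemma~\ref{le:cut} applies to $y_j(t)=s_t\hat\xi_j(t)$. We obtain a solution of \eqref{eq:mono}, \eqref{eq:mid} and \eqref{eq:z} that satisfies \eqref{eq:end} with $\ge$. As $x\notin X(w)$, some row of \eqref{eq:end} is strict, say in the block $Q$. Add the rows of \eqref{eq:end} over $Q$, read with $\le$. The simple transitions cancel, and at most $F$ rows of \eqref{eq:z} cancel the others. Evaluating the sum at our solution shows that it is false at $x$.
\end{IEEEproof}

\begin{theorem}\label{th:observer}
Let $G$ satisfy A1 and A2 and be knot-free. One can compute integer row vectors $a_1,\dots,a_r$, depending only on $P$ and the unobservable subnet, and functions $h_1,\dots,h_r:E^*\to\mathbb Z$, such that for all $w$
\begin{equation}\label{eq:fixed}
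X(w)=\{x\in\Nat^{2m+|T_2|}\mid a_ix+h_i(w)\ge0\text{ for all }i\}.
\end{equation}
Each of these functions is the last register $H_k$ of a recursion of the form $H_0(\eps)=\dots=H_k(\eps)=0$,
\begin{equation}\label{eq:rec}
H_l(we)=\min_{l'\le l}\{H_{l'}(w)-\lambda_{l'}Pre(\cdot,e)\}+\lambda_lPost(\cdot,e),
\end{equation}
with computable integer row vectors $\lambda_0,\dots,\lambda_k$.
\end{theorem}
\begin{IEEEproof}
Take a sum of at most $c$ elementary inequalities in which all variables $y$ cancel. Let $j_1<\dots<j_k$ be the indices at most $n$ that occur in its summands, so that $k\le2c$. Replace these indices and $n+1$ by symbols, and call the result a \emph{pattern}. There are finitely many patterns, and they can be listed from $P$ and $C_u$. The sum of a pattern has the form
\[
ax+g_{k+1}v(w)+\textstyle\sum_{l=1}^kg_lb_{j_l}\ge0
\]
with fixed integer rows $a,g_1,\dots,g_{k+1}$.

For any $w$, substituting any indices $0\le j_1\le\dots\le j_k\le|w|$ again gives a sum of elementary inequalities in which $y$ cancels. That sum is thus valid on $X(w)$. For $0\le l\le k$ put $\lambda_l=g_{l+1}+\dots+g_{k+1}$ and
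\[
H_l(w)=\lambda_lv(w)+\min_{0\le j_1\le\dots\le j_l\le|w|}(g_1b_{j_1}+\dots+g_lb_{j_l}).
\]
The inequality $ax+H_k(w)\ge0$ is the conjunction of all substitutions into the pattern. By Proposition~\ref{pr:refute}, taking one such inequality per pattern gives \eqref{eq:fixed}.

Finally, split the minimum in $H_l(we)$ according to the number $l'$ of indices that are at most $|w|$. The other indices contribute $(\lambda_{l'}-\lambda_l)(v(w)-Pre(\cdot,e))$. Together with $v(we)=v(w)+C(\cdot,e)$, this gives \eqref{eq:rec}.
\end{IEEEproof}

Hence each observed event costs a fixed number of additions and comparisons on integers of magnitude $O(|w|)$, however many basis markings are consistent with $w$.

\begin{example}
Let unobservable transitions lead from $p_1$ to $p_3$ and from $p_2$ to $p_3$, and let $e$ remove a token from $p_3$. From the known start $kp_1+kp_2$, the word $e^k$ leads to the $k+1$ basis markings $ip_1+(k-i)p_2$. By Lemma~\ref{le:cut}, every nonempty estimate is nevertheless given by the total number of tokens and by upper bounds on $M(p_1)$, $M(p_2)$ and $M(p_1)+M(p_2)$. This remains true whatever observable transitions are attached to the three places. \hfill$\diamond$
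\end{example}

\subsection{Verification for Unbounded Nets}
A Petri net can guess the choices in \eqref{eq:rec}, but a wrong guess describes a set that is too large. We rule this out by also guessing one firing sequence for each inequality.

\begin{theorem}\label{th:fo}
The following problem is decidable. The input is a knot-free $G$ satisfying A1 and A2, any LPN $G'$ over $E$, and a first-order sentence $\Phi$ over $(\Nat,+,\le)$ with one extra relation symbol of arity $2m$. The question is whether some $w\in\mathcal L(G')$ makes $\Phi$ true when that symbol denotes $\Delta(w)$.
\end{theorem}
\begin{IEEEproof}
Build a verifier net by synchronizing the following components on their labels.
\begin{itemize}
\item One copy of $G'$.
\item For each $i\le r$, a copy of $N$. In a preliminary phase it creates an arbitrary starting marking and records it in extra places. It also counts its firings of $T_2$. After $w$ it thus holds an arbitrary $x^i\in X(w)$.
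\item For each $i\le r$, an automaton whose states are the register indices $0,\dots,k$ of $h_i$. It starts in any state and must end in $k$. On $e$ it moves from $l'$ to some $l\ge l'$ and adds $\lambda_lPost(\cdot,e)-\lambda_{l'}Pre(\cdot,e)$ to a total $h_i'$, stored as the difference of two places.
\end{itemize}
By \eqref{eq:rec}, $h'_i\ge h_i(w)$, and equality can be achieved. Let $X'$ be the set \eqref{eq:fixed} with $h'$ in place of $h(w)$. Accept a marking of the verifier if the automata are in their final states, the projection of $X'$ to $(M',M)$ satisfies $\Phi$, and
\begin{equation}\label{eq:exact}
a_ix\ge a_ix^i\quad\text{for all }i\le r\text{ and }x\in X'.
\end{equation}
This is a Presburger condition on the marking.

At an accepted marking we have $X'=X(w)$. Indeed, $h'\ge h(w)$ gives $X(w)\subseteq X'$, and \eqref{eq:exact} gives $a_ix\ge a_ix^i\ge-h_i(w)$ for every $x\in X'$. Thus $w$ is a witness.

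Conversely, given a witness $w$, take $h'=h(w)$ and let $x^i$ minimize $a_ix$ on $X(w)$. The minimum exists because $X(w)$ is nonempty and the integer $a_ix$ is bounded below on it. The resulting marking is accepted. The theorem follows from F3.
\end{IEEEproof}

\begin{corollary}\label{co:dec}
For knot-free nets satisfying A1 and A2, identification, opacity and inclusion with a known start are decidable and Ackermann-complete. Identification is also decidable with an unknown start.
\end{corollary}
\begin{IEEEproof}
With a known start, each of the conditions ``$\Est(w)$ is a singleton in $\Mc$'', ``$\emptyset\ne\Est(w)\subseteq\Mc$'' and ``$\Est(w)=\emptyset$'' is a sentence about $\Delta(w)$. Apply Theorem~\ref{th:fo}, with $\mathcal L(G')=E^*$ for the first two. The reduction to F3 is primitive recursive, which gives the upper bound. Without unobservable transitions the first two conditions express reachability. The lower bound for inclusion is \cite[Lemma~3.1]{ch}, whose nets have distinct labels and no unobservable transitions.

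For an unknown start, let $Y$ be the set of nodes in F4 without an entry $\omega$. Let $D$ be the set of markings bounded above by one of the other nodes. Both are Presburger sets, and $Y\subseteq R(N,M_0)\subseteq Y\cup D$. If a marking of $D$ enables a sequence labeled $w$, then infinitely many reachable markings enable that same sequence, and $\Est(w)$ is infinite. Hence $\Est(w)=\{M\}$ iff the image of $D$ under $\Delta(w)$ is empty and the image of $Y$ is $\{M\}$. Theorem~\ref{th:fo} applies again.
\end{IEEEproof}

\begin{corollary}\label{co:weak}
For nets satisfying A1 and A2 that have neither knots nor joins, weak detectability is decidable with either start.
\end{corollary}
\begin{IEEEproof}
Let $P_u$ be the set of input places of unobservable transitions. Let $W$ be the set of markings that enable an infinite sequence of observable transitions having no arc to or from $P_u$. By F5, $W$ is a computable Presburger set. We claim that weak detectability is identification with $\Mc=W$.

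If $\Est(w)=\{M\}$, then $M$ enables no unobservable transition. As there are no joins, $M$ is zero on $P_u$. For $e$ enabled at $M$, the estimate $\Est(we)$ is therefore a singleton iff $e$ has no arc to or from $P_u$. So the estimates can remain singletons forever iff $M\in W$.
\end{IEEEproof}

\subsection{C-detectability of Bounded Nets}
\begin{corollary}\label{co:bounded}
Fix a knot-free labeled net structure satisfying A1 and A2. If no reachable marking has more than $k$ tokens in a place, then the number of distinct estimates, with either start, is bounded by a polynomial in $k$. For a deadlock-free system and $\Mc$ given by linear constraints, the four C-detectability properties of \cite{lan} can be verified in time polynomial in $k$ and in the size of the constraints.
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:fixed} and Presburger quantifier elimination, $\Delta(w)$ is defined by a fixed Boolean combination of linear inequalities and congruences in $(M',M,h(w))$. As $h$ varies, each of these atoms defines only $O(k+1)$ different subsets of $\{0,\dots,k\}^{2m}$. Thus $\Delta(w)$ has polynomially many restrictions to this box, and the restriction determines $\Est(w)$.

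The observer whose states are the nonempty estimates can therefore be built in polynomial time. Call a state good if the words leading to it are good. As in \cite[Sec.~IV]{lan}, the four properties are conditions on its cycles. Strong C-detectability holds iff every state reachable from a cycle is good, and weak C-detectability iff some cycle has only good states. The periodically strong (weak) property holds iff every (some) cycle contains a good state. Each condition is checked by computing strongly connected components of the observer or of its restriction to the good states or to the others.
\end{IEEEproof}

\section{Undecidability and the Dichotomy}\label{sec:und}
With a knot, a refutation may need every one of an unbounded sequence of instants. We use each of these instants to check one zero test.

\subsection{A Normal Form for Knots}
In this section $C$ is the incidence matrix of a net $V$ satisfying A2.

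\begin{definition}[Circuit]
A \emph{circuit} of $V$ is a cyclic sequence $t_1p_1\cdots t_Lp_L$, possibly with repetitions, with signs $s_i=\pm1$. Each $p_i$ has exactly two arcs in $V$. They join it to $t_i$ and to $t_{i+1}\ne t_i$, with $C(p_i,t_i)=s_i$ and $C(p_i,t_{i+1})=-s_{i+1}$. A \emph{segment} runs from one position of sign $-1$ to the next such position, both included. \hfill$\diamond$
\end{definition}

Both signs occur in a circuit, since $V$ is acyclic. For an integer vector $u$ on the transitions of $V$, write $\xi_i=s_iu(t_i)$. Then
\begin{equation}\label{eq:diff}
(Cu)(p_i)=\xi_i-\xi_{i+1}.
\end{equation}

\begin{lemma}\label{le:normal}
A topological class that contains a net with a knot contains a net $V$ having a circuit with $s_1=-1$ and a set $P_1$ of places such that:
\begin{enumerate}
\item[(i)] no node is repeated within a segment;
\item[(ii)] there are two places $q_1,q_2$ of the circuit that never lie in the same segment;
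\item[(iii)] if $u(t_1)\ge0$ and $Cu\ge0$ on $P_1$, then $u=0$;
\item[(iv)] some $u^*$ with entries in $\{0,\pm1\}$ has $u^*(t_1)=-1$, $Cu^*\ge0$ on $P_1$, and $(Cu^*)(q)>0$ for some $q\in P_1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take a shortest knot. Its passages are distinct. For each of its edges fix an ordered pair of arcs that witnesses it. We need two consequences of minimality.

(a) If two edges use the same block, with pairs $(\beta,\alpha)$ and $(\beta',\alpha')$, then $\beta'=\alpha$ and $\beta=\alpha'$. Otherwise $(\beta',\alpha)$ or $(\beta,\alpha')$ witnesses an edge that closes a shorter knot.

(b) The knot does not visit four distinct passages $\pi,\pi',\bar\pi,\bar\pi'$ in this cyclic order. Otherwise, by \eqref{eq:skew}, the part from $\pi'$ to $\bar\pi$ reverses to a path from $\pi$ to $\bar\pi'$. With the part from $\bar\pi'$ to $\pi$ it closes a shorter knot.

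In each block used, connect the places of the two arcs by a repetition-free undirected path of simple transitions. Keep only these paths, the transitions of the knot and the witnessing arcs. By (a), every remaining place has exactly two arcs, and we obtain a circuit through all remaining nodes.

Subdivide each of its arcs once, and call the added nodes \emph{new}. Each new transition is simple and adjacent to exactly one old place. All neighbors of old places are new. The sign of the circuit changes only at old places.

\emph{Case 1: no transition occurs twice in the knot.} By (a), the circuit repeats no node. A transition $t$ of the knot has an input and an output and is not simple, so it has a third arc in the original net. Subdivide that arc before taking the subnet above, and keep only its part next to $t$. This adds a place $q$ adjacent to $t$ alone. Reverse the circuit if necessary so that the sign of $t$ is $C(q,t)$, and rotate it so that $s_1=-1$.

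Let $P_1$ contain all places. If $Cu\ge0$, then \eqref{eq:diff} makes all $\xi_i$ equal, and $0\le(Cu)(q)=\xi_1=-u(t_1)$. This gives (iii). Taking all $\xi_i=1$ gives (iv).

\emph{Case 2: some transition occurs twice in the knot.} Choose a shortest stretch of the knot between the two passages of one transition $t$. By (b), the transitions strictly inside it occur only once in the knot. The blocks used in the stretch are also used only once. Indeed, by (a) a second use of the block of $\pi\to\pi'$ is an edge $\bar\pi'\to\bar\pi$. This forces $\pi$ and $\pi'$ to be the two passages of $t$, and then the two edges coincide. Hence all circuit nodes strictly inside the stretch occur only once.

Number the circuit so that the stretch starts at $t_L=t$. If $s_L=-1$, then $s_1=-1$ because $p_L$ is new. If $s_L=1$, the stretch ends with sign $-1$. It therefore begins with a directed path from $t$ to an old place with two inputs. All inner nodes of this path have exactly two arcs, so we smooth it into a single arc. The net stays ordinary, because the other input of that place is new. After renumbering we again have $t_L=t$ and $s_1=-1$.

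Let the stretch end at $t_i=t$, where $1<i<L$, and let $P_1$ contain all places except $p_L$. Since $p_L$ occurs once, $Cu\ge0$ on $P_1$ means
\[
\xi_1\ge\xi_2\ge\dots\ge\xi_L,\qquad\text{where }\xi_L=-\xi_i.
\]
If $\xi_1=-u(t_1)\le0$, then $\xi_i\le0$ and $\xi_L\ge0$, so all terms vanish. This gives (iii). For (iv), take $\xi_1=\dots=\xi_i=1$, $\xi_L=-1$, zero elsewhere, and $q=p_i$.

It remains to prove (i) and (ii) in both cases. The places and inner transitions of a segment form a directed path, so they are distinct. If there is no inner transition, the two ends are the two neighbors of one place. Otherwise the first place has two outputs and the last has two inputs. These places are old and distinct, and the end transitions are new, also after the smoothing. So the two ends differ. The first end is simple, and could recur as an inner transition only directly after its unique input place. This is excluded, since consecutive transitions differ. The last end is symmetric, which proves (i).

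Finally, some place $p$ of the circuit has two outputs and no input. Let $q_1,q_2$ be the output places of its two new output transitions. The only other place with a directed path to $q_1$ is $p$, and likewise for $q_2$. This proves (ii).
\end{IEEEproof}

\subsection{Checking Zero Tests}
\begin{theorem}\label{th:und}
Let $V$ be as in Lemma~\ref{le:normal}. For deadlock-free nets satisfying A1 with unobservable subnet $V$, identification and weak detectability are undecidable with either start. Opacity and inclusion are undecidable with a known start. For identification and opacity, $\Mc$ can be a single marking.
\end{theorem}
\begin{IEEEproof}
We reduce from halting of a one-register machine (F6). Its instructions can be written as finitely many rules, each of which changes the state and replaces a value $dn+\rho$, $n\in\Nat$, by $d'n+\rho'$. We add rules by which the machine, after halting, sets the register to zero and idles in an end state.

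\emph{Control.} List the segments of the circuit periodically, starting at $t_1$. Segment $j\ge1$ runs from a transition $\theta_{j-1}$ to a transition $\theta_j$ and has place set $Z_j$. In particular, $\theta_0=t_1$.

A finite control with two counters $c_1,c_2$ runs through \emph{stages} $1,2,\dots$. Stage $j$ \emph{tests} $c_i$ if $q_i\in Z_j$. By (ii), no stage tests both counters, and both are tested in each period. One counter is \emph{active}. A start action, which occurs only once, puts the initial register value in $c_1$ and makes $c_1$ active.

Before a stage that would test the active counter, the control executes a rule for the current state. Any number of times, it subtracts $d$ from the active counter and adds $d'$ to the other. It then subtracts $\rho$ and adds $\rho'$, and the other counter becomes active. If the machine is in its end state after a stage $J$ that completes a period, the control may perform a closing stage $J+1$ and stop. Such a control run is \emph{complete}.

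The control does not enforce the tests. Call a run \emph{faithful} if every tested counter is zero at its test; the closing stage tests nothing. Faithful runs are precisely the exact simulations. So a complete faithful run exists iff the machine halts, and it ends with both counters zero.

\emph{The net.} Add to $V$ places for the control states and the counters. Each control action is an observable transition with its own label. Each place of $V$ starts with two tokens, and every change of $c_i$ is also applied to $q_i$. An observable idle transition, looping on a separate marked place, makes the net deadlock-free. It affects no estimate, and we disregard it when describing observations.

Let $\eta_j$ be the vector that is $0$ on $\theta_{j-1}$ and $2$ on all other transitions of $V$. Stage $j$ consists of two observable transitions. The \emph{load} adds four tokens to each place of $V$. The \emph{check} removes $4\cdot\one+C\eta_j$, which is nonnegative because each place has at most two arcs. It also takes two further tokens from each place of $Z_j$ and returns them. The closing stage is the same with $Z_{J+1}=P_1$, except that the further tokens are not returned.

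Let $y_j$ count the unobservable firings before check $j$. Put $u_j=y_j-(\eta_1+\dots+\eta_j)$ and $u_0=y_0=0$. Let $\kappa_j$ hold the counter values of stage $j$ at $q_1,q_2$, and zero at the other places. Just before check $j$, the marking of $V$ is
\[
2\cdot\one+\kappa_j+Cu_j+(4\cdot\one+C\eta_j).
\]
Every firing sequence therefore satisfies
\begin{align}
\kappa_j+Cu_j&\ge0\quad\text{on }Z_j,\label{eq:test}\\
u_j(\theta_{j-1})&\ge u_{j-1}(\theta_{j-1}).\label{eq:carry}
\end{align}

Conversely, fix a control run. Any vectors $u_j$ with entries in $\{0,\pm1\}$ that satisfy \eqref{eq:test} and \eqref{eq:carry} are realized by a firing sequence. Indeed, $y_j-y_{j-1}=\eta_j+u_j-u_{j-1}\ge0$ and $Cu_j\ge-2\cdot\one$. By F1 this increment can be fired between the load and the check, and it enables the check. Between stages $q_i$ holds at least as many tokens as $c_i$, so no counter action is blocked. In particular, $u_j=0$ for all $j$ is always realized.

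\emph{Estimates with a known start.} Let $w$ be a control run. There are three cases.

1) If $w$ is not complete, the choice $u_j=0$ leaves at least two tokens in each place of $V$. An unobservable transition is enabled, so $|\Est(w)|\ge2$.

2) Let $w$ be complete and faithful. Then $\kappa_j=0$ on $Z_j$. For $j\le J$, summing \eqref{eq:test} over $Z_j$ and using \eqref{eq:diff} gives $u_j(\theta_j)\ge u_j(\theta_{j-1})$. With \eqref{eq:carry} and induction, $u_J(t_1)=u_J(\theta_J)\ge0$.

Take any firing sequence labeled $w$, with total unobservable count $y$, and put $u=y-(\eta_1+\dots+\eta_{J+1})$. Then $u(t_1)\ge u_J(t_1)\ge0$, and the final marking on $P_1$ is $Cu\ge0$. By (iii), $u=0$. Hence $\Est(w)=\{M_h\}$ for a fixed marking $M_h$, which is zero on $P_1$ and on the counters.

3) Let $w$ be complete and not faithful, so that $q_i\in Z_j$ and $\kappa_j(q_i)\ge1$ for some $i$ and some $j\le J$. Put $u_l=0$ for $l<j$. Let $u_j$ have $\xi=1$ at the positions of segment $j$ after $q_i$. For $j<l\le J$, let $u_l$ have $\xi=1$ on all of segment $l$. Each of these vectors is zero on all other transitions, and is well defined by (i). Put $u_{J+1}=u^*$.

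Then \eqref{eq:carry} holds with equality. For $l\le J$, \eqref{eq:diff} gives $Cu_l=0$ on $Z_l$, except that $(Cu_j)(q_i)=-1$. This deficit is covered by $\kappa_j$. The closing stage satisfies \eqref{eq:test} by (iv). So $\Est(w)$ contains a marking with more tokens in $q$ than the one given by the zero vectors. Thus $|\Est(w)|\ge2$, and some consistent marking has a token in $q$.

\emph{Conclusion.} The machine halts iff some estimate is a singleton, and any such estimate is $\{M_h\}$. Since the idle transition can fire forever, this is also equivalent to weak detectability. This settles identification and opacity for $\Mc=\{M_h\}$, and weak detectability, with a known start.

A nonempty estimate of $w$ with an unknown start contains a nonempty estimate of some $w'w$ with a known start. Here $w'$ is observed on the way from $M_0$ to a marking that generates $w$. Conversely, for a word beginning with the start action the two estimates coincide. So the answers are the same with an unknown start.

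For inclusion, add an observable transition that consumes the token of the stopped control and a token of $q$. Let $G'$ be this net with $V$ deleted. By the three cases, $\mathcal L(G')\subseteq\mathcal L(G)$ iff there is no complete faithful run.
\end{IEEEproof}

Weak detectability imposes a condition at all late instants. This creates a second obstruction, which is independent of knots.

\begin{proposition}\label{pr:join}
For deadlock-free nets satisfying A1 and A2, with either start, the following are undecidable:
\begin{enumerate}
\item weak detectability, when the unobservable subnet consists of five disjoint joins with two inputs and no output;
\item weak C-detectability for upward closed $\Mc$, when the unobservable subnet is one transition with one arc.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Given a two-counter machine, form a four-counter program that repeats the following loop. It empties $c_1$ and $c_2$, moves $c_4$ into $c_3$, and increments $c_3$. It then simulates the machine from its initial state, moving one unit from $c_3$ to $c_4$ per step, until $c_3=0$. It stops if the machine halts. If the machine does not halt, the run from the initial configuration is infinite. If it halts, the run from \emph{every} configuration is finite, because the simulation time grows in each round.

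Represent the instructions by distinctly labeled transitions, preceded by a start transition. Replace the zero branch of a test of $c_i$ by two consecutive transitions that add and remove a token in a place $f_i$. Add an observable escape transition, always enabled after the start, that adds a token to each of two further places $c_5$ and $f_5$. The net is deadlock-free. Let $B$ be the set of markings in which $c_i$ and $f_i$ are both marked for some $i\le5$. An infinite firing sequence eventually avoids $B$ iff it never escapes and takes only finitely many wrong zero branches. Such a sequence exists iff the machine does not halt.

For 1), add an unobservable join with inputs $c_i,f_i$ for each $i$. These only remove tokens, so every observation is also generated without them. Eventually singleton estimates force that firing sequence to avoid $B$ eventually. The correct run never enables a join, so all its estimates are singletons.

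For 2), add instead one unobservable transition that empties a separate place holding one token, and take $\Mc=B$. No estimate is a singleton, so a word is good iff its estimate avoids $B$.

In both cases the two starts are equivalent, by the argument in the proof of Theorem~\ref{th:und}.
\end{IEEEproof}

\subsection{The Dichotomy}
\begin{theorem}\label{th:main}
Let $\mathcal U$ be a topological class. Consider the LPNs that satisfy A1 and A2 and whose unobservable subnet is promised to lie in $\mathcal U$.
\begin{enumerate}
\item If no member of $\mathcal U$ has a knot, then identification with either start, and opacity and inclusion with a known start, are decidable. Otherwise each of them is undecidable, already for one fixed member of $\mathcal U$.
\item Suppose that $\mathcal U$ is also closed under disjoint union. Then weak detectability, with either start, is decidable iff no member of $\mathcal U$ has a knot or a join.
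\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Decidability is given by Corollaries~\ref{co:dec} and~\ref{co:weak}. If a knot occurs, apply Lemma~\ref{le:normal} and Theorem~\ref{th:und}. If a join occurs in 2), then $\mathcal U$ contains the subnet of Proposition~\ref{pr:join}(1).
\end{IEEEproof}

\begin{corollary}
Under A1 and A2, consider the sixteen classes obtained by allowing or forbidding each of forks, joins, choices and merges. The problems of Theorem~\ref{th:main}(1) are undecidable iff choices, merges, and at least one of forks and joins are allowed. Weak detectability is undecidable iff joins are allowed, or forks, choices and merges are all allowed.
\end{corollary}
\begin{IEEEproof}
A transition on a knot is a fork or a join. The circuit obtained from a shortest knot has both signs, so it passes a choice and a merge. Conversely, Example~\ref{ex:knot} gives a knot without joins and a knot without forks. Apply Theorem~\ref{th:main}.
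\end{IEEEproof}

\section{Conclusions and future work}\label{sec:con}
For distinct labels and ordinary acyclic unobservable subnets without source transitions, the knot-free nets form the largest topological class in which identification, opacity and language inclusion are decidable. These nets have an exact observer with a fixed number of registers. Among classes that are also closed under disjoint union, weak detectability requires exactly one more restriction, the absence of joins.

The dichotomy classifies classes of subnets, not individual subnets, since the reduction modifies a given knot. It does not cover weighted unobservable arcs, opacity with an unknown start, or the periodic properties of unbounded nets. The number of inequalities in our general construction can also be very large. Finding a smallest system \eqref{eq:fixed} for a given subnet is a natural next step.

\end{document}
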